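# A SHARP SIGNAL THRESHOLD FOR STOPPING THE EXTENDED BIC SEARCH IN SPARSE GLM

Claude

*Autonomous unpublished manuscript*

*Abstract:* The extended BIC (EBIC) is minimized over models with at most $K$ of $P$ features, and $K$ is raised until the selected model no longer fills it. We determine when $K$ can be learned from the data. The setting is a canonical generalized linear model with known dispersion, bounded features and coefficients, and a fixed but unknown number of causal features. Let $c$ bound the standardized sparse eigenvalues from below, and let every standardized effect be at least $\tau\sqrt{2\log P}$. Given a valid $K$, a suitable EBIC is consistent when $c\tau^2>4$. For stopping the search, the threshold is $c\tau=1$. Above it, a rule that uses $c$ halts at the true model. Below it, when $\log^2P=o(n)$, no procedure based on $P^{o(1)}$ subset searches can adapt to the true model size, whatever criteria it uses. To be consistent for models of size $k$, it must search subsets of size at least of order $\sqrt k$ even when the true model is empty. The lower bound also holds for statistics of low coordinate degree.

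*Key words and phrases:* Computational barrier, extended Bayes information criterion, generalized linear model, signal cancellation, sparse eigenvalue, stopping rule.

## 1. Introduction

In genetic and other studies with many features, a selection criterion can be evaluated only on small models, because a search over subsets of size $K$ takes about $P^K$ fits. The analyst must therefore decide when to stop. The danger is a group of causal features whose effects nearly cancel, so that the group explains much while each small part of it explains little.

The extended Bayes information criterion (EBIC) of Chen and Chen (2008) is consistent for generalized linear models (GLM) once $K$ is at least the true model size. See Chen and Chen (2012), Luo and Chen (2013) and Barber and Drton (2015), and Lee, Chae and Martin (2024) for Bayesian counterparts. To choose $K$, Chen and Chen (2012, Theorem 3) gave conditions under which the smallest EBIC among models of size $j$ decreases until $j$ reaches the true size. One then raises $K$ until the selected model has fewer than $K$ features, and the cost of the analysis is governed by the true model. Their conditions include strong signals, a uniform bound on the Hessian, and a separation between successive best approximations. They left open how far these could be weakened.

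We ask whether this rule, or any other, can find $K$ whenever EBIC itself is consistent. The answer is no, and we locate the boundary. Let $c$ be a lower bound on the sparse eigenvalues, and let $\tau\sqrt{2\log P}$ be a lower bound on the standardized effects. Under the conditions of Section 2, the results are as follows.

| Signal | Conclusion |
|---|---|
| $\tau>2/\sqrt c$ | EBIC with a suitable penalty is consistent if a valid $K$ is supplied. |
| $\tau>1/c$ | A stopping rule that uses $c$ finds the true model. |
| $\tau<1/c$ and $\log^2P=o(n)$ | No consistent search procedure adapts to the true model size. |

The first and third ranges overlap when $c<1/4$. The original rule, with a suitable penalty, attains the boundary up to a factor that tends to one as $c\to0$. If the eigenvalue condition holds at a large enough multiple of the true size, convex programming also succeeds for every $\tau>1/c$.

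The positive results sharpen known arguments. One-step gains are bounded through sparse eigenvalues by Das and Kempe (2011) and Elenberg et al. (2018). Conditions of order $\tau\gtrsim1/c$ are familiar for concave penalties (Zhang (2010); Loh and Wainwright (2017)). Zhu et al. (2023) give a fast subset search for GLM under eigenvalue conditions.

Our main contribution is the lower bound, Theorem 4. For nearly orthogonal designs, the detection threshold $\sqrt{2\log P}$ is classical (Ingster, Tsybakov and Verzelen (2010); Arias-Castro, Candès and Plan (2011)). For correlated designs, Zhang, Wainwright and Jordan (2014, 2017) showed that the restricted eigenvalue enters the prediction error of efficient sparse estimators, under a complexity assumption, and of methods with separable penalties. Gupte, Vafa and Vaikuntanathan (2024) and Lin, Mirrokni and Woodruff (2026) give other conditional hardness results for finding a sparse fit. Closest to our construction are Kelner et al. (2024) and Buhai, Ding and Tiegel (2024). They plant a near dependence among Gaussian features to obtain evidence of a gap in the sample size needed for prediction.

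Theorem 4 concerns an easier task, that of noticing that any feature has been missed. It gives the exact constant for every $c\in(0,1)$, and it covers normal, logistic and Poisson regression with a fixed number of causal features. It uses no complexity conjecture. It is, however, a bound for two specified classes of procedures and not for all polynomial-time algorithms.

Section 2 states the conditions and studies the EBIC profile. Section 3 gives procedures that reach the threshold, and Section 4 gives the lower bound. Section 5 works through an example. Proofs are in the Appendix.

## 2. The Sparse GLM and Its EBIC Profile

Let $y_1,\ldots,y_n$ be independent with densities $\exp\{\theta_iy-b(\theta_i)\}$, where $\theta_i=x_i^\top\beta_0$ and $x_i\in\mathbb R^P$. We assume that the natural parameter space is $\mathbb R$ and that $b''>0$. Write $l_n$, $s_n$ and $H_n$ for the log likelihood, its gradient and its negative Hessian. Let $\nu(s)$ be the size of a set $s$, let $s_0$ be the support of $\beta_0$, and put
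$$k=\nu(s_0),\qquad L=\log P,\qquad H=H_n(\beta_0),\qquad \Gamma_{jl}=\frac{H_{jl}}{\sqrt{H_{jj}H_{ll}}}.$$
Define
$$\mathrm{EBIC}(s)=-2\sup_{\operatorname{supp}\beta\subset s}l_n(\beta)+2\gamma\,\nu(s)L,\qquad \mathrm{EBIC}(j)=\min_{\nu(s)=j}\mathrm{EBIC}(s).$$
We have absorbed the usual $\log n$ term into $\gamma$, so the condition of Chen and Chen (2012) on the penalty reads $\gamma>1$. Nothing changes if $\gamma$ is replaced by a sequence converging to it. Call $s$ *stable* if adding a single feature never lowers $\mathrm{EBIC}(s)$.

Throughout, $n\to\infty$, $P\to\infty$ and $L=o(n)$. The numbers $k$, $m>k$, $C$, $c\in(0,1)$ and $\tau>0$ are fixed.

**B1.** $|x_{ij}|\le C$, $\|\beta_0\|\le C$ and $H_{jj}\ge n/C$ for all $i,j$.

**B2.** $\lambda_{\min}\{\Gamma(s\cup s_0)\}\ge c$ whenever $\nu(s)\le m$.

**B3.** $H_{jj}\beta_{0j}^2\ge2\tau^2L$ for every $j\in s_0$.

**Theorem 1.** *Under B1–B3, the following hold with probability tending to one.*

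*(a) If $\gamma>1$ and $c\tau^2>\gamma^2/(\gamma-1)$, then $s_0$ is the unique minimizer of EBIC among models of size at most $m$.*

*(b) If $\gamma>0$ and $c\tau>\sqrt\gamma+\sqrt c$, then no model of size less than $k$ is stable. In particular,*
$$\mathrm{EBIC}(0)>\mathrm{EBIC}(1)>\cdots>\mathrm{EBIC}(k).$$

**Remark.** (i) Part (b) uses the Hessian only at $\beta_0$. It needs neither A4′ nor A5′ of Chen and Chen (2012), whose signal conditions amount to $\tau\to\infty$. (ii) With $\gamma=2$, part (a) requires $c\tau^2>4$. (iii) With $\gamma=1/(1-c)$, the condition in (b) implies the one in (a). Raising $K$ one step at a time until it is not filled then returns $s_0$ whenever $c\tau>(1-c)^{-1/2}+\sqrt c$.

## 3. Selection above the Threshold

One extra check gives the exact constant for every $c$. For $K=0,1,2,\ldots$, let $\hat s_K$ minimize EBIC among models of size $K$, and let $\hat\beta$ be its maximum likelihood estimate. Stop at the first $K$ for which $\hat s_K$ is stable and
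$$c^2H_n(\hat\beta)_{jj}\,\hat\beta_j^2\ge2\gamma L\qquad\text{for all }j\in\hat s_K. \tag{3.1}$$

**Theorem 2.** *Under B1–B3, if $1<\gamma<c^2\tau^2$, then with probability tending to one this rule stops at $K=k$ and returns $s_0$.*

When B2 holds at a higher order, subset search can be avoided. We use the local linear approximation (Zou and Li (2008)) to the minimax concave penalty (Zhang (2010)). Let $\tilde\beta$ minimize $-l_n(\beta)+n^{3/4}L^{1/4}\|\beta\|_1$, and put
$$t_j(\beta)=|\beta_j|\{H_n(\tilde\beta)_{jj}/(2L)\}^{1/2}.$$
Fix $c_0>0$. Starting from $\beta^{(0)}=0$, let $\beta^{(i+1)}$ minimize
$$-\frac{l_n(\beta)}L+2\sum_j\{\sqrt\gamma-c_0t_j(\beta^{(i)})\}_+\,t_j(\beta). \tag{3.2}$$
After $\lceil\log n\rceil$ steps, select the features with $t_j>1/(2c_0)$.

**Theorem 3.** *Assume B1–B3, with $c_0<c$, $1<\sqrt\gamma<c_0\tau$ and*
$$m>\frac{4\gamma(k+1)}{c_0(\sqrt\gamma-1)^2}.$$
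*Then the selected set equals $s_0$ with probability tending to one.*

Suitable $c_0$ and $\gamma$ exist exactly when $c\tau>1$. The proof is a contraction argument of the kind used by Huang and Zhang (2012).

## 4. The Search Cannot Stop Early below the Threshold

A *search procedure* knows $y$, may randomize, and learns about the design $X$ through successive searches. In a *search of depth $h$*, it names a criterion $\phi(s,X_s)$ on the sets with $\nu(s)\le h$, where $X_s$ denotes the columns in $s$. It then receives the minimizing set and its columns, with ties broken in a fixed order.

The criterion is arbitrary and may depend on $y$ and on all earlier answers. It can therefore score any model formed from the features already seen and $h$ new ones. It can also ignore $y$ and look for collinear sets. The class contains best subset selection under any criterion, stepwise selection with look-ahead, and the stopping rules above.

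A statistic has *coordinate degree* at most $h$ if it has the form
$$W=\sum_{\nu(s)\le h}\phi_s(y,X_s)$$
(Hopkins (2018); Kunisky (2024)). Examples are Bayes factors averaged over models of size at most $h$, and counts of such models that pass a test.

**Theorem 4.** *Suppose $L^2=o(n)$. Fix $c\in(0,1)$ and $\tau>0$ with $c\tau<1$, and an integer $r\ge2$. There are constants $A,\epsilon>0$, depending only on $c,\tau,r$, with the following property. Fix an integer $h\ge1$ and an even $k\ge Ah^2$. If $c<1/2$ and $c\tau<\sqrt{1-c}$, it suffices that $k\ge Ah$.*

*There are laws $Q_0$ and $Q_1$ of $(X,\beta_0,y)$, under each of which $y$ follows the GLM given $(X,\beta_0)$. Under $Q_0$ the true model is empty, and under $Q_1$ it has $k$ features. Under both, B1–B3 hold with probability tending to one, with $m=rk$ and with $C$ depending only on $k$ and $b$. Moreover:*

*(a) For every procedure making at most $P^\epsilon$ searches of depth at most $h$, the total variation distance between the laws of its output under $Q_0$ and $Q_1$ tends to zero.*

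*(b) There is a law $Q_1'$, at total variation distance $o(1)$ from $Q_1$, such that*
$$|E_{Q_1'}W-E_{Q_0}W|\le o(1)\{\operatorname{Var}_{Q_0}W\}^{1/2}$$
*uniformly over square integrable statistics $W$ of coordinate degree at most $h$.*

Call a search procedure *size-adaptive* if there is a function $h(\cdot)$ such that, with probability tending to one, it makes $P^{o(1)}$ searches, all of depth at most $h(\nu(s_0))$. The function may depend on $c$ and $\tau$ but not on $C$.

**Corollary.** *Let $L^2=o(n)$. Consider procedures required to be consistent under B1–B3 for every fixed $k$ and $C$, with $m=2k+1$. A size-adaptive one exists if $c\tau>1$, and none exists if $c\tau<1$.*

*Proof.* Theorem 2 gives existence. If $c\tau<1$, apply Theorem 4(a) with $r=3$ and $h=\max\{h(0),1\}$, halting the procedure if it exceeds the permitted searches. It returns the empty model with probability tending to one under $Q_0$, and hence under $Q_1$. This contradicts consistency. ∎

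**Remark.** Suppose $2/\sqrt c<\tau<\sqrt{1-c}/c$. By Theorem 1(a), a single EBIC search of depth $K$ is consistent for all true sizes up to $K$. By Theorem 4, any competitor making at most $P^\epsilon$ searches needs depth proportional to $K$, even on data whose true model is empty. In this range the depth of the all-subsets search is optimal up to a factor that does not depend on $K$.

## 5. An Example

Let the $k$ causal features have pairwise correlation $-(1-c)/(k-1)$ and equal standardized effects $\tau\sqrt{2L}$. Their smallest eigenvalue is $c$. By (A.2) below, fitting any $j$ of them lowers the deviance by
$$2L\left\{\frac{jc^2\tau^2}{1-(j-1)(1-c)/(k-1)}+o_p(1)\right\}.$$
In units of $2L$, the first feature gains $c^2\tau^2$, while the whole group gains $c\tau^2$ per feature.

Take $c=0.01$, $\tau=30$, $\gamma=2$ and $k=100$. The true model beats the empty model by about $1400L$ in EBIC. Yet the empty model beats every nonempty set of at most 96 causal features.

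This example alone does not defeat other rules. A block that is visible in the correlation matrix can be fitted jointly, as in Ke, Jin and Fan (2014). If the block is hidden among features spanning a space of low dimension, a chi-square test on that space reveals the signal. The proof of Theorem 4 must therefore hide both the block and the space in which its effect lies.

## A. Appendix

### A.1. Two lemmas

Rescale the features so that $H_{jj}=n$. They remain bounded. Put
$$\rho_n=\sqrt{\frac n{2L}},\qquad \xi=\frac{s_n(\beta_0)}{\sqrt{2nL}},\qquad D(u)=\frac{l_n(\beta_0)-l_n(\beta_0+u/\rho_n)}L.$$
The function $D$ is convex, with $\nabla D(0)=-2\xi$ and $\nabla^2D(0)=2\Gamma$.

**Lemma 1.** *Under B1–B2, with probability tending to one,*
$$|\xi^\top u|\le\{\sqrt{\nu(F)}+o(1)\}(u^\top\Gamma u)^{1/2} \tag{A.1}$$
*for all $F\subset s_0^c$ with $\nu(F)\le m$ and all $u$ supported on $s_0\cup F$.*

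*Proof.* Let $u^\top\Gamma u=1$. By B1–B2, the weights $a_i=x_i^\top u/\sqrt n$ are $O(n^{-1/2})$, and $\sum a_i^2b''(\theta_i)=1$. Fix $z>0$. Since $L=o(n)$, the log moment generating function of $\sum a_i(y_i-Ey_i)$ at $z\sqrt{2L}$ is $z^2L\{1+o(1)\}$. Hence $\Pr(\xi^\top u>z)\le P^{-z^2+o(1)}$.

For each $F$, take an $\eta$-net of the sphere $u^\top\Gamma u=1$ with at most $(3/\eta)^{k+m}$ points. The supremum over the sphere is at most $(1-\eta)^{-1}$ times the maximum over the net. Take $z=\sqrt f+\eta$ and sum over the at most $P^f$ sets of size $f$. Letting $\eta\to0$ slowly proves the lemma. ∎

We work on this event through Section A.4. On it, $\|\xi(s_0)\|=o(1)$ and $\|\xi\|_\infty\le1+o(1)$. For bounded $\|u\|_1$, the linear predictors change by $o(1)$. Therefore, uniformly,
$$D(u)=u^\top\Gamma u-2\xi^\top u+o(1),\qquad \tfrac12\partial_jD(u)=(\Gamma u-\xi)_j+o(1). \tag{A.2}$$
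For a model $s$ with maximum likelihood estimate $\hat\beta$, write $\hat u=\rho_n(\hat\beta-\beta_0)$. Up to a term free of $s$, $\mathrm{EBIC}(s)/(2L)$ equals $D(\hat u)+\gamma\nu(s)$.

**Lemma 2.** *For large $n$, the estimate exists for every $s$ with $\nu(s)\le m$. Also $\|\hat u\|=O(1)$, uniformly over such $s$ that are stable or have $D(\hat u)$ bounded above by a constant.*

*Proof.* Restrict $D$ to the coordinates $s\cup s_0$. Its gradient at zero is bounded. For fixed $B$, the linear predictors are bounded on $\|u\|\le B\rho_n$. On that ball, the eigenvalues of $\nabla^2D$ thus lie in $[a_B,1/a_B]$ for a constant $a_B>0$.

It follows that $D(u)\ge a_1\rho_n^2/4$ on $\|u\|=\rho_n$. By convexity, $D(u)\ge a_1\rho_n\|u\|/4$ outside that sphere. The point $\beta=0$ belongs to every model and has $D=O(\rho_n^2)$. So the estimate exists, and $\|\hat u\|+1\le B\rho_n$ for a fixed $B$.

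If $D(\hat u)$ is bounded above, strong convexity bounds $\|\hat u\|$. If $s$ is stable, a unit step in a coordinate $j\in s_0\setminus s$ lowers $D$ by at most $\gamma$. Hence $|\partial_jD(\hat u)|\le\gamma+1/a_B$. The derivatives in $s$ vanish, so $\|\hat u\|\le\|\nabla D(\hat u)-\nabla D(0)\|/a_B=O(1)$. ∎

### A.2. Proof of Theorem 1

For a model $s$, let $S=s_0\setminus s$ and $F=s\setminus s_0$, of sizes $q$ and $f$. Let $x=(\hat u^\top\Gamma\hat u)^{1/2}$. By B3, $|\hat u_j|\ge\tau$ on $S$. By B2,
$$x^2\ge c\|\hat u_S\|^2+c\|\hat u_F\|^2\ge cq\tau^2. \tag{A.3}$$

*(a)* The fit of $s_0$ has $D\le0$, so we need only consider models with $D(\hat u)\le\gamma k$. For these, Lemma 2, (A.1) and (A.2) give
$$\frac{\mathrm{EBIC}(s)-\mathrm{EBIC}(s_0)}{2L}\ge x^2-2\sqrt f\,x+\gamma(f-q)-o(1).$$
If $q=0$ and $f\ge1$, the right side is at least $(\gamma-1)f-o(1)$. If $q\ge1$, it is at least
$$(1-1/\gamma)x^2-\gamma q-o(1)\ge q\{(1-1/\gamma)c\tau^2-\gamma\}-o(1).$$
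Both bounds are eventually positive.

*(b)* Let $s$ be stable with $\nu(s)<k$, so that $f<q$. Put $\psi=\Gamma\hat u-\xi$. By Lemma 2 and (A.2), $\psi_j=o(1)$ on $s$. For $j\in S$, changing coordinate $j$ by $-\psi_j$ lowers $D$ by $\psi_j^2+o(1)$. Hence $|\psi_j|\le\sqrt\gamma+o(1)$. Multiplying by $\hat u$ gives
$$x^2\le\xi^\top\hat u+\sqrt\gamma\,\|\hat u_S\|_1+o(1). \tag{A.4}$$
By (A.1) and (A.3), the right side is at most $\sqrt q\,(1+\sqrt{\gamma/c})\,x+o(1)$. Since $x\ge\sqrt{cq}\,\tau$, we get $c\tau\le\sqrt c+\sqrt\gamma+o(1)$, a contradiction. ∎

### A.3. Proof of Theorem 2

For bounded $\hat u$ we have $\xi^\top\hat u\le\|\hat u_F\|_1+o(1)$.

Suppose the rule stops at some $K<k$, so that $q\ge1$. By Lemma 2, $H_n(\hat\beta)_{jj}=n\{1+o(1)\}$. Then (3.1) gives $|\hat u_j|\ge1/c$ on $F$, so $\|\hat u_F\|_1\le c\|\hat u_F\|^2$. From (A.3) and (A.4),
$$c\|\hat u_S\|^2\le\sqrt\gamma\,\|\hat u_S\|_1+o(1)\le\frac{\sqrt\gamma}\tau\|\hat u_S\|^2+o(1).$$
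This contradicts $c\tau>\sqrt\gamma$.

Now let $K=k$. A model $s\ne s_0$ of size $k$ has $f=q\ge1$. If it fits at least as well as $s_0$, Lemma 2 applies, and
$$0\ge D(\hat u)\ge cq\tau^2+\sum_{j\in F}(c\hat u_j^2-2|\hat u_j|)-o(1)\ge q(c\tau^2-1/c)-o(1).$$
This is impossible, so $\hat s_k=s_0$.

By (A.1) and (A.2), the fit of $s_0$ has $\hat u=o(1)$, and (3.1) follows from B3. They also show that adding one feature to $s_0$ lowers $D$ by at most $1+o(1)<\gamma$. Thus $s_0$ is stable. ∎

### A.4. Proof of Theorem 3

Consider first the pilot estimate, on the original scale. Its penalty level $\mu=n^{3/4}L^{1/4}$ is $o(n)$ and eventually exceeds $2\|s_n(\beta_0)\|_\infty$. Comparing $\tilde\beta$ with $\beta_0$, and writing $\tilde\theta_i=x_i^\top\tilde\beta$, we get
$$\sum_i\{b(\tilde\theta_i)-b(\theta_i)-b'(\theta_i)(\tilde\theta_i-\theta_i)\}+\tfrac\mu2\|\tilde\beta\|_1\le\tfrac{3\mu}2\|\beta_0\|_1.$$
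So the $\tilde\theta_i$ are bounded and $n^{-1}\sum(\tilde\theta_i-\theta_i)^2\to0$. Hence $H_n(\tilde\beta)_{jj}/H_{jj}\to1$ uniformly in $j$. We may therefore rescale so that $H_n(\tilde\beta)_{jj}=n$. This changes the bounds of Section A.1 only by $o(1)$, and it makes $t_j(\beta)=\rho_n|\beta_j|$.

Let $N=s_0^c$. For bounded $\|u\|_1$,
$$u^\top\Gamma u\ge c\|u\|^2-\|u_N\|_1^2/m-o(1). \tag{A.5}$$
This follows from Maurey's sampling argument, as in Oliveira (2016). Replace $u_N$ by the average of $m$ independent vectors, each equal to $\|u_N\|_1\operatorname{sign}(u_j)e_j$ with probability $|u_j|/\|u_N\|_1$. The resulting vector has mean $u$, and its expected quadratic form exceeds $u^\top\Gamma u$ by at most $\|u_N\|_1^2/m+o(1)$. Now apply B2 and Jensen's inequality.

Put $\eta=(\sqrt\gamma-1)/2$ and $B=\sqrt{\gamma(k+1)}/c_0$. Given the current iterate $u^{(i)}$, let $v_j=\min(|u_j^{(i)}|,\sqrt\gamma/c_0)$. Assume $\|v\|\le B$, which holds at $i=0$. The weight of $t_j$ in (3.2) equals $\sqrt\gamma-c_0v_j$ on $N$. It is at most $c_0v_j$ on $s_0$, because $c_0\tau>\sqrt\gamma$.

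Write $\Phi(u)$ for the objective (3.2), and let $\mathcal K=\{\|u\|\le B,\ \|u_N\|_1\le\eta m\}$. Suppose $u\in\mathcal K$ and the left derivative of $z\mapsto\Phi(zu)$ at $z=1$ is nonpositive. Then (A.2) gives
$$u^\top\Gamma u+2\eta\|u_N\|_1\le c_0\|v\|\|u\|+o(1).$$
By (A.5),
$$c\|u\|^2+\eta\|u_N\|_1\le c_0\|v\|\|u\|+o(1). \tag{A.6}$$
Since $c_0<c$ and $m>c_0B^2/\eta^2$, this places $u$ in the interior of $\mathcal K$.

So the convex function $\Phi$ increases along every ray as it leaves $\mathcal K$. Its minimizers therefore exist, lie in $\mathcal K$, and satisfy (A.6). Thus $\|u^{(i+1)}\|\le(c_0/c)\|v\|+o(1)$, uniformly in $i$, and the induction continues. After $\lceil\log n\rceil$ steps $\|u\|=o(1)$, and thresholding returns $s_0$. ∎

### A.5. The laws $Q_0$ and $Q_1$

The construction combines a planted near dependence, as in Kelner et al. (2024), with a hidden set of features that use few labels, as in Applebaum, Barak and Wigderson (2010). Each causal feature nearly cancels against each of the others on a separate group of observations. Random sign masks conceal what remains.

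*Constants.* There are two cases.

- In the *general case*, $k\ge Ah^2$. Choose $c'\in(c,1)$ and $\tau'>\tau$ with $c'\tau'<1$, and put $w=1$.
- In the *linear case*, $k\ge Ah$. Choose $c''\in(c,1/2)$ and $\tau'>\tau$ with $c''\tau'<\sqrt{1-c''}$, and put $w=1-c''$ and $c'=c''/w$.

In both cases define $\epsilon>0$ by $wc'^2\tau'^2=1-6\epsilon$. Let $\delta=\epsilon/(2h)$ in the general case and $\delta=\delta_0/k$ in the linear case. Set
$$g=\lceil4/\delta\rceil,\qquad \vartheta^2=\frac{8w\tau'^2}{(k-1)\delta}.$$
We choose a small $\eta>0$, then large $\delta_0$ and $\Delta$, and finally a large $A$, all depending only on $c,\tau,r$. In this order we can ensure $\vartheta\le\eta$, $2h\delta\le\epsilon$, $h\le k/2$, and
$$\frac{g\sqrt{rk}}{k-1}\le\eta\quad\text{(general)},\qquad\qquad \frac{g\sqrt r}{k-1}\le\eta,\quad\frac{2\Delta h}k\le\epsilon\quad\text{(linear)}. \tag{A.7}$$

*Rows.* Let $d=\lceil\delta L\rceil$, $M=4^d$ and $R=\lfloor wn/\{\binom k2d\}\rfloor$. Note that $R/d\to\infty$. The first block of rows has one group for each pair $\pi\subset\{1,\ldots,k\}$. Each group consists of $d$ cells of $R$ rows. For each *label* $(\pi,a)$, $1\le a\le M$, draw a *mask* of independent uniform signs on group $\pi$. Let $\omega$ denote all the masks.

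In the linear case there is also a second block. It has $d_0=\lceil\Delta kL\rceil$ cells of $\lfloor(1-w)n/d_0\rfloor$ rows. In both cases, all features vanish on the $O(L)$ remaining rows.

*Ordinary features.* Draw a *type* $i$ uniformly from $\{1,\ldots,k\}$. For each $\pi\ni i$, draw a uniform label $(\pi,a)$ and uniform signs $\sigma_1,\ldots,\sigma_d$. On cell $t$ of group $\pi$, the feature equals $\sqrt{k/2}\,\sigma_t$ times the mask of that label. We call its restriction to group $\pi$ a *piece*. The feature vanishes on the other groups. On each cell of the second block it equals one uniform sign. All these draws are independent.

*Causal features.* There is one of each type. For each $\pi=\{i,i'\}$, features $i$ and $i'$ share one uniform label. In each cell of that group their signs are marginally uniform and agree with probability $c'/2$. In each cell of the second block, the $k$ signs are uniform subject to having sum zero. The labels and the signs of different cells are independent.

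*The laws.* Under $Q_0$, all $P$ features are ordinary and independent given $\omega$, and $\beta_0=0$. Under $Q_1$, the causal features replace those at uniformly random distinct positions $j_1,\ldots,j_k$. Each has coefficient $\beta=\tau'\{2L/(nb''(0))\}^{1/2}$.

Under $Q_1$, the linear predictor is thus zero except on first-block cells in which the two signs agree. There it equals $\pm\alpha$ times the mask, where $\alpha=\sqrt{2k}\,\beta\to0$ and
$$b''(0)R\alpha^2\to\vartheta^2. \tag{A.8}$$

**Lemma 3.** *Under both laws, B1–B3 hold with $m=rk$, with probability tending to one.*

*Proof.* All variances are $b''(0)\{1+o(1)\}$, and every column has squared length $n\{1+o(1)\}$. This gives B1 and B3. It also gives $\Gamma=w\Gamma_1+(1-w)\Gamma_2+o(1)$ entrywise, where $\Gamma_1$ and $\Gamma_2$ are the Gram matrices of the two blocks, scaled to unit diagonal. We verify B2 under $Q_1$. The argument under $Q_0$ is the same with the causal features omitted.

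Each scaled piece has squared length $1/(k-1)$, and pieces in different groups are orthogonal. For two different masks in one group, let $z_t$ be the mean of their product over cell $t$. Hoeffding's inequality gives
$$\Pr\Big(\sum_t|z_t|\ge dR^{-1/4}\Big)\le2^d\exp(-d\sqrt R/2).$$
There are at most $k^216^d$ pairs of masks. So, with probability tending to one, all pieces with different labels have inner product $o(1)$, whatever their signs.

By the law of large numbers, the off-diagonal entries of $\Gamma_1(s_0)$ tend to $-(1-c')/(k-1)$. The limit has smallest eigenvalue $c'$, with eigenvector $v=k^{-1/2}1_{s_0}$.

We next claim that, with probability tending to one, every nonempty set $U$ of at most $rk$ ordinary features has a member that shares at most $g$ labels with the rest of $U\cup s_0$. Fix $U$ of size $p$, and expose its labels one at a time after those of $s_0$. Each repeats an earlier label with conditional probability at most $(p+1)/M$. If the claim fails for $U$, there are at least $pg/2$ repeats. Since $M\ge P^\delta$, this has probability at most
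$$2^{pk}\{(p+1)/M\}^{pg/2}=O(P^{-2p}).$$
A union bound over $U$ proves the claim. Now fix a set $T$ of at most $rk$ ordinary features and a unit vector $u$ supported on $s_0\cup T$.

*General case.* Applying the claim repeatedly, order $T$ after $s_0$ so that each member has at most $g$ labels that occur earlier. Write the scaled columns as $Y+Y'$, where $Y'$ contains exactly these repeated pieces of the members of $T$. Up to $o(1)$, $Y^\top Y$ is the direct sum of $\Gamma_1(s_0)$ and a diagonal matrix with entries at least $1-g/(k-1)$.

A label occurs in at most two columns of $Y$. Hence $Y^\top Y'$ has at most $rk$ nonzero columns, each of $\ell_1$ norm at most $2g/(k-1)+o(1)$. By (A.7), its Frobenius norm is at most $2\eta+o(1)$. Therefore
$$u^\top\Gamma_1u\ge\|Yu\|^2+2u^\top Y^\top Y'u\ge\min(c',1-\eta)-4\eta-o(1).$$
This exceeds $c$ when $\eta$ is small.

*Linear case.* By the claim, each ordinary feature shares at most $g$ labels with $s_0$. Its entry in $\Gamma_1v$ is thus at most $2g/\{(k-1)\sqrt k\}+o(1)$ in absolute value. On $s_0\cup T$, we get $\|\Gamma_1v-c'v\|\le2\eta+o(1)$. Since $\Gamma_1$ is positive semidefinite,
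$$u^\top\Gamma_1u\ge c'(u^\top v)^2-2\eta-o(1).$$

Given $s_0$, the matrix $\Gamma_2$ is an average over $d_0$ independent sign vectors, and $E\Gamma_2\succeq I-vv^\top$. A balanced sign vector can be generated by choosing a random perfect matching and giving each matched pair opposite random signs. So the projections of our sign vectors on unit vectors are sub-Gaussian with an absolute constant. Bernstein's inequality and a $1/4$-net show that $\|\Gamma_2-E\Gamma_2\|\le\eta$ on every $s_0\cup T$, except with probability $O(P^{rk}e^{-a\eta^2d_0})$, where $a>0$ is absolute. This tends to zero when $\Delta>r/(a\eta^2)$.

Thus $u^\top\Gamma_2u\ge1-(u^\top v)^2-\eta$. As $wc'=1-w=c''$, we obtain $u^\top\Gamma u\ge c''-2\eta-o(1)$, which exceeds $c$ when $\eta$ is small. ∎

### A.6. The information in a few causal features

From here on we reveal $\omega$ and identify each column with its type, labels and signs. This only enlarges the classes of procedures in Theorem 4. For $I\subset\{1,\ldots,k\}$, let $Z_I$ be the density of $(\omega,y,(X_{j_i})_{i\in I})$ under $Q_1$ with respect to its law under $Q_0$, given the positions.

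**Lemma 4.** *We have $E_{Q_0}(Z_\emptyset-1)^2\to0$. With $Q_1$-probability tending to one,*
$$Z_I\le P^{(1-2\epsilon)\nu(I)}\qquad\text{whenever }1\le\nu(I)\le h. \tag{A.9}$$

*Proof.* Write $E_0$ for $E_{Q_0}$, and let $p=\nu(I)$. By independence, $Z_I$ factorizes. The types contribute $k^p$ when they are correct. There is one further factor for each group $\pi$, and one for the second block.

Within a group, let $\Lambda_{a,t}(\sigma)$ be the likelihood ratio in cell $t$ of natural parameters $\sigma\alpha$ times mask $a$, against zero. By (A.8), for $\sigma=\pm1$ and fixed $l$, and uniformly in the mask,
$$E_0\{\Lambda_{a,t}(\sigma)^l\mid\omega\}\to\exp\{l(l-1)\vartheta^2/2\}. \tag{A.10}$$
For small $\eta$, the second moment is eventually at most 2.

*Groups with no member in $I$.* The factor is $M^{-1}\sum_aV_a$, where
$$V_a=\prod_{t=1}^d\Big[1-\frac{c'}2+\frac{c'}4\{\Lambda_{a,t}(1)+\Lambda_{a,t}(-1)\}\Big].$$
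By convexity, $E_0V_a^2\le2^d$. For $a\ne a'$ the masks are independent, so $E_0V_aV_{a'}=E_0\{E_0(V_a\mid y)^2\}$.

Let $\ell(\alpha)=\exp\{\alpha y-b(\alpha)+b(0)\}$. Averaging over the mask replaces the likelihood ratio of each response by $\{\ell(\alpha)+\ell(-\alpha)\}/2$. The function $E_0\ell(\alpha)\ell(\alpha')$ is analytic and equals 1 when either argument is zero. So this average has second moment $1+O(\alpha^4)=1+O(R^{-2})$. Each cell then contributes at most $1+O(1/R)$, and
$$E_0\Big(M^{-1}\sum_aV_a\Big)^2\le\frac{2^d}M+\{1+O(1/R)\}^d\to1.$$
The factor has mean one, so it tends to one in $L^2(Q_0)$, and hence in probability under $Q_1$. Since $Z_\emptyset$ is a product of $\binom k2$ independent such factors, the first assertion follows.

*Groups with one member in $I$.* Given the label and signs of that member, the factor is $\prod_tq_t$, where
$$q_t=1+\frac{c'}2\{\Lambda_{a,t}(\sigma_t)-1\}\ge\frac12.$$
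Under $Q_1$, the variables $\log q_t$ are conditionally independent. They have bounded variances and means $E_0(q_t\log q_t)$. For $x\ge-1$ we have $(1+x)\log(1+x)\le x+x^2/2+|x|^3/2$. By (A.10), the second and fourth moments of $\Lambda_{a,t}-1$ tend to $e^{\vartheta^2}-1$ and to a quantity that is $O(\vartheta^4)$. Therefore
$$E_0(q_t\log q_t)\le c'^2\vartheta^2/8+O(\vartheta^3)+o(1),$$
with an absolute implied constant. These groups contain at most $p(k-1)d$ cells. For small $\eta$, their contribution to $\log Z_I$ is thus at most
$$pL\,(wc'^2\tau'^2+\epsilon)+o_p(L).$$

*Groups with both members in $I$.* The common label contributes $M$, and the two signs in each cell contribute at most 2. The likelihood ratio of the responses has $Q_1$-mean at most $2^d$, so it is at most $3^d$ with probability tending to one. The factor is then at most $24^d<e^{4d}$. There are fewer than $p^2/2$ such groups. They contribute at most $2p^2d\le\epsilon pL+O(1)$ to $\log Z_I$.

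*The second block.* Given $i-1$ coordinates of a balanced sign vector, with sum $z$, the next has mean $-z/(k-i+1)$. Its relative entropy with respect to a uniform sign is at most the square of this mean. Also $Ez^2\le i-1$. Since $p\le k/2$, the chain rule bounds the relative entropy per cell by $2p^2/k^2$. By the law of large numbers and (A.7), the block contributes at most $\epsilon pL+o_p(L)$.

Adding the contributions gives $\log Z_I\le(1-3\epsilon)pL+o_p(L)$. There are finitely many sets $I$, so (A.9) follows. ∎

### A.7. Proof of Theorem 4

Lemma 3 verifies B1–B3. Under $Q_0$, also draw the positions $j_1,\ldots,j_k$, independently of the data. Write $J$ for the set of these positions and $J_I=\{j_i:i\in I\}$.

*(a)* Fix the random seed of the procedure. A *run on $V$* is a run in which every search is restricted to subsets of $V\subset\{1,\ldots,P\}$.

Suppose some answer in the full run meets $J$, and the first such answer meets it in $J_I$. Then $1\le\nu(I)\le h$. Deleting features that do not belong to a minimizer leaves the minimizer unchanged. Hence the run on $V_I=J^c\cup J_I$ has the same answers up to and including this one. Let $\mathcal B_I$ be the event that some answer of the run on $V_I$ contains $J_I$.

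Let $p=\nu(I)$. Under $Q_0$, given $V_I$, the set $J_I$ is uniform and independent of that run. Therefore
$$Q_0(\mathcal B_I)\le P^\epsilon\{h/(P-k)\}^p.$$
Given the positions, the data used by the run on $V_I$ have density $Z_I$. Thus
$$Q_1\{\mathcal B_I,\ Z_I\le P^{(1-2\epsilon)p}\}\le P^{(1-2\epsilon)p}Q_0(\mathcal B_I)=O(P^{-\epsilon}).$$
Sum over $I$ and use Lemma 4. Under both laws, the full run coincides with the run on $J^c$ with probability tending to one. The data used by the latter have density $Z_\emptyset$, which tends to one in $L^1(Q_0)$. This proves (a).

*(b)* We condition away rare events, as in Bandeira et al. (2022). Choose $\eta_n\to0$ so that $Q_1(Z_\emptyset\le1+\eta_n)\to1$. Let $Q_1'$ be $Q_1$ conditioned on this event and on (A.9). The positions remain uniform under $Q_1'$. For large $n$, its marginal densities $Z_I'$ satisfy $Z_\emptyset'\le1+o(1)$, and $Z_I'\le2P^{(1-2\epsilon)\nu(I)}$ for $1\le\nu(I)\le h$. A density bounded by $B$ has second moment at most $B$. Hence
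$$E_0(Z_\emptyset'-1)^2=o(1),\qquad E_0(Z_I')^2\le2P^{(1-2\epsilon)\nu(I)}.$$

Under $Q_0$, the columns are independent given $(\omega,y)$. So $W-E_0W$ has an orthogonal Hoeffding decomposition $\sum_{\nu(s)\le h}W_s$. Here $W_s$ is a function of $(\omega,y,X_s)$ that integrates to zero over each column in $s$.

Given the positions, $W_s$ has $Q_1'$-mean zero unless $s\subset J$. That event has probability at most $(k/P)^{\nu(s)}$. There are at most $P^p$ sets of size $p$, so the Cauchy–Schwarz inequality gives
$$|E_{Q_1'}W-E_0W|^2\le\Big\{o(1)+\sum_{p=1}^hP^p\Big(\frac kP\Big)^{2p}\,2P^{(1-2\epsilon)p}\Big\}\operatorname{Var}_{Q_0}W.$$
The factor in braces tends to zero. ∎
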